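# MINIMAX RATES FOR ERRORS-IN-VARIABLES REGRESSION WITH VALIDATION DATA AND A ROUGH, BOUNDED ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a compactly supported regression function of Hölder smoothness $\beta\ge1$ from $N$ surrogate observations and a validation sample of at least comparable size. The true covariate is an unknown smooth function of the surrogate, with sufficiently wide range, plus an independent error. The error density is unknown and is bounded above and away from zero on its support, a unit interval. Nothing is assumed about its Fourier transform. We show that a polynomial rate is attainable over all such densities with modulus of continuity $\omega$ if and only if $\omega(h)=O\{h\log^2(1/h)\}$. When the response errors are conditionally centered with bounded variance, the minimax mean integrated squared error has exact order $N^{-2\beta/(2\beta+3)}$ for Lipschitz densities, $(\log N)^{-4\beta/(1-\alpha)}$ for densities of Hölder order $\alpha<1$, and $(\log N)^{-4\beta}$ without continuity. For independent normal response errors the threshold is the same, and the last rate holds up to a power of $\log\log N$. The lower bounds hold however large the validation sample is.

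**Key words and phrases:** Berkson error, deconvolution, Markov inequality, minimax lower bound, validation sampling.

## 1. Introduction

Validation data are attractive in errors-in-variables problems because they allow the relation between a covariate and its surrogate to be learned instead of postulated. Learning this relation does not guarantee that it can be inverted stably. For nonparametric regression, stability is usually secured by a lower bound on the Fourier transform of the error density. It is natural to ask what remains when only visible features of that density, such as its size and continuity, are assumed.

We consider this question in the setting of Du, Zou and Wang (2011). A primary sample $\mathcal S=\{(Y_i,\tilde t_i)\}_{i=1}^N$ and a validation sample $\mathcal V=\{(t_j,\tilde t_j)\}_{j=N+1}^{N+n}$ come from independent copies of $(Y,t,\tilde t)$, where

$$Y=m(t)+\varepsilon,\qquad t=U(\tilde t)+\eta, \tag{1.1}$$

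and $\eta$ is independent of $\tilde t$. Both $U$ and the density $f$ of $\eta$ are unknown. Their standing assumption is that $f$ has compact support and is bounded away from zero there. To obtain a polynomial rate for an extension of the series estimator of Delaigle, Hall and Qiu (2006), they also require that $f$ be differentiable and that its Fourier coefficients have an exact polynomial order.

Fourier conditions are common in this literature. They define the ordinary smooth and supersmooth cases of Fan (1991), and they persist when the error law is estimated (Johannes (2009); Zhao, Liu and Wang (2026)). Zeros with a prescribed structure, as for uniform errors, were treated by Hall and Meister (2007), Delaigle and Meister (2011), and Belomestny and Goldenshluger (2021). The last two papers are the closest to ours. They show that such zeros need not affect the rate when the target has restricted support or light tails. Meister (2007) obtained logarithmic rates for compactly supported targets using only low frequencies. We know of no result that determines the rate from the modulus of continuity of $f$.

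This paper gives such a result for compactly supported $m$, under the conditions of Section 2.3. Suppose that $f$ is bounded above and below on its support and has modulus of continuity $\omega$ there. The finest scale on which $m$ can be recovered is then the larger of $N^{-1/(2\beta+3)}$ and the scale $h$ at which

$$\omega(h)/h\ \text{ is of order }\ \log^2N .$$

Thus the Fourier condition of Du, Zou and Wang can be deleted. Their smoothness condition can then be weakened as far as $\omega(h)=O\{h\log^2(1/h)\}$ while keeping a polynomial rate, and no further. Beyond this threshold there is a fixed density for which no estimator has a polynomial rate, even if $f$ and $U$ are known and $\varepsilon$ is independent and normal.

Section 2 presents the estimator and the main results. Section 3 gives examples, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Methodology

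We suppose that $m$ vanishes outside $[0,1]$ and that the support of $\eta$ is an interval of length one. After moving a constant from $\eta$ to $U$, this interval is $[0,1]$. Put

$$Tg(u)=\int_0^1g(u+x)f(x)\,dx,\qquad g_l=\int_0^1g(t)e^{-2\pi \mathrm i lt}dt .$$

Then $E[Y|\tilde t]=M(U(\tilde t))$, where $M=Tm$ vanishes outside $[-1,1]$. Integrals and norms of functions of $u$ are taken over $[-1,1]$.

### 2.1. Estimating $U$, $T$ and $M$

Let $\tilde t$ take values in $[0,1]$, and divide this interval into $\lceil n^{1/3}\rceil$ equal bins. On each bin, let $\widehat U$ be an affine function that minimizes $\max_j|t_j-\widehat U(\tilde t_j)-1/2|$ over the validation points in the bin. Ties and empty bins are handled by any measurable rule. Such fits exploit the jumps of $f$ at its endpoints, as in Hall and Van Keilegom (2009) and Meister and Reiß (2013). Set

$$\widehat\eta_j=t_j-\widehat U(\tilde t_j),\qquad \widehat Tg(u)=\frac1n\sum_{j=N+1}^{N+n}g(u+\widehat\eta_j).$$

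Next divide $[-1,1]$ into $\lceil N^{1/2}\rceil$ equal cells. On each cell, let $\widehat M$ be the average of those $Y_i$ for which $\widehat U(\tilde t_i)$ lies in the cell, or zero if there are none.

### 2.2. Estimating $m(z)$

We cannot divide by the Fourier coefficients of $f$, since they may vanish. We instead estimate each $m_l$ by a linear functional of $\widehat M$ that balances worst-case bias and variance, in the manner of Donoho (1994).

Let $\mathcal G$ consist of the absolutely continuous functions on $\mathbb R$ that vanish outside $[0,1]$ and satisfy $\|g'\|_2\le1$. Consider the ridge criterion

$$\sup_{g\in\mathcal G}\Big|g_l-\int\psi\,\widehat Tg\Big|^2+\frac{\|\psi\|_2^2}{N}, \tag{2.1}$$

for complex $\psi\in L^2[-1,1]$. Let $\widehat\psi_l$ be its minimizer and $\widehat r_l$ its minimum. Let $\widehat q$ minimize $q^{-2\beta}+\sum_{|l|\le q}\widehat r_l$ over $1\le q\le N$. Our estimator $\widehat m(z)$, $z\in[0,1]$, is the real part of

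$$\sum_{|l|\le\widehat q}\widehat m_le^{2\pi \mathrm i lz},\qquad \widehat m_l=\int\widehat\psi_l\widehat M,$$

truncated to $[-L,L]$. Here $\beta$ and $L$ are the constants in (C1) below. The estimator does not use $\omega$.

### 2.3. Main results

Fix $\beta\ge1$, $B\ge2$ and $L,\sigma,\lambda>0$. A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,B]$ such that $\omega(h)/h$ is nonincreasing. Let $\mathcal F_\omega$ be the set of probability densities on $[0,1]$ with

$$B^{-1}\le f(x)\le B,\qquad |f(x)-f(y)|\le\omega(|x-y|)\quad(x\ne y\text{ in }[0,1]).$$

The choice $\omega\equiv B$ imposes no continuity. We use the following conditions.

(C1) The function $m$ vanishes outside $[0,1]$, and $|m^{(r)}(x)-m^{(r)}(y)|\le L|x-y|^{\beta-r}$ on $\mathbb R$, where $r=\lceil\beta\rceil-1$.

(C2) The surrogate takes values in $[0,1]$ and has density at least $1/B$ there. Also $|U''|\le B$, and $P\{U(\tilde t)\in I\}\ge|I|/B$ for every interval $I\subset[-1,1]$.

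(C3) $N\le\lambda n$.

(C4) $E[\varepsilon|t,\tilde t]=0$ and $E[\varepsilon^2|t,\tilde t]\le\sigma^2$.

(C4′) The error $\varepsilon$ is $N(0,\sigma^2)$ and independent of $(t,\tilde t)$.

Condition (C3) is assumed throughout. For a set $\mathcal F$ of densities, let

$$\mathcal R_N(\mathcal F)=\inf_{\check m}\ \sup\ E\int_0^1(\check m-m)^2 .$$

The infimum is over all estimators based on $\mathcal S$ and $\mathcal V$. The supremum is over all laws (1.1) that satisfy (C1), (C2), (C4) and $f\in\mathcal F$. Define $\mathcal R_N^G(\mathcal F)$ in the same way with (C4′) in place of (C4), so that $\mathcal R_N^G\le\mathcal R_N$. Finally, for $x\ge B$, put

$$h_\omega(x)=\inf\{h\in(0,1]:\omega(h)\le xh\}.$$

**Theorem 1.** *There are positive constants $a,A,c,C,N_0$, depending only on $\beta,B,L,\sigma,\lambda$, such that for every modulus $\omega$ and all $N\ge N_0$,*

$$c\Big\{N^{-\frac{2\beta}{2\beta+3}}+h_\omega(A\log^2N)^{2\beta}\Big\}\le\mathcal R_N(\mathcal F_\omega)\le C\Big\{N^{-\frac{2\beta}{2\beta+3}}+h_\omega(a\log^2N)^{2\beta}\Big\}.$$

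*The estimator $\widehat m$ attains the upper bound for all $\omega$ simultaneously.*

The second term of the lower bound is proved with a binary response. Du, Zou and Wang take $\varepsilon$ independent of the covariates, which is a smaller model. The next theorem shows that the threshold is the same in that model.

**Theorem 2.** (i) *If $\omega(h)=O\{h\log^2(1/h)\}$ as $h\to0$, then $\mathcal R_N^G(\mathcal F_\omega)\le\mathcal R_N(\mathcal F_\omega)=O(N^{-\gamma})$ for some $\gamma>0$.*

(ii) *For every other modulus there is a single $f\in\mathcal F_\omega$ such that*

$$\limsup_{N\to\infty}N^\gamma\,\mathcal R_N^G(\{f\})=\infty\quad\text{for every }\gamma>0 .$$

(iii) *If $\omega(h)=Bh^\alpha$ with $0\le\alpha<1$, then for large $N$, with constants that may also depend on $\alpha$,*

$$c\big\{(\log N)^{2+\alpha}(\log\log N)^2\big\}^{-2\beta/(1-\alpha)}\le\mathcal R_N^G(\mathcal F_\omega)\le C(\log N)^{-4\beta/(1-\alpha)} .$$

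**Remark 1.** Every lower bound in this paper uses the design

$$\tilde t\sim\text{Uniform}[0,1],\qquad U(\tilde t)=2\tilde t-1, \tag{2.2}$$

and compares regression functions under a common $f$. The lower bounds therefore hold for every $n$, and also when $U$ and $f$ are disclosed.

**Remark 2.** If $f$ is Lipschitz on its support, its Fourier coefficients are $O(1/l)$. The bound in Theorem 2 of Du, Zou and Wang (2011), where $\beta=2+s$, is then at best $N^{-\beta/(\beta+3)}$. Under (C1)–(C4), Theorem 1 gives $N^{-2\beta/(2\beta+3)}$ without their Fourier condition. This is the familiar rate for known uniform errors. The main content of our theorems is where, and how, it fails.

**Remark 3.** The square in $\log^2N$ has the same source in both bounds. A polynomial of degree $k$ can concentrate within distance $k^{-2}$ of an endpoint, and by Markov's inequality no closer. The upper bound uses such a polynomial to isolate the jump of $f$. This amplifies noise by $e^{Ck}$, so $k$ can be of order $\log N$. The lower bound shows that an oscillation of frequency $R$ and amplitude of order $k^2/R$ can cancel the effect of the jumps at that frequency, against all polynomials of degree $k$.

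## 3. Examples

Computing $h_\omega$ in Theorem 1 gives Table 1.

*Table 1. Minimax risks under (C1)–(C4).*

| $\omega(h)$ | $\mathcal R_N(\mathcal F_\omega)$ |
|---|---|
| $Bh$ | $\asymp N^{-2\beta/(2\beta+3)}$ |
| $h\{1+\tau^{-1}\log(1/h)\}^\tau$, $0<\tau<2$ | $\asymp N^{-2\beta/(2\beta+3)}$ |
| $h\{1+\tau^{-1}\log(1/h)\}^\tau$, $\tau>2$ | $\exp\{-\Theta((\log N)^{2/\tau})\}$ |
| $Bh^\alpha$, $0<\alpha<1$ | $\asymp(\log N)^{-4\beta/(1-\alpha)}$ |
| $B$ | $\asymp(\log N)^{-4\beta}$ |

At the threshold itself, the constant in the modulus affects the exponent. Take $\omega(h)=\min\{B,Kh\log^2(e^2/h)\}$. Then $h_\omega(x)=\exp(2-\sqrt{x/K})$ for large $x$. The rate is $N^{-2\beta/(2\beta+3)}$ when $K$ is small. When $K$ is large, it lies between $N^{-2\beta\sqrt{A/K}}$ and $N^{-2\beta\sqrt{a/K}}$.

In the Hölder case, one density is least favorable at all large sample sizes, and it can be almost uniform.

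**Theorem 3.** *Let $\omega(h)=Bh^\alpha$ with $0<\alpha<1$, and let $\epsilon_0>0$. There is an $f\in\mathcal F_\omega$ with $\sup_{[0,1]}|f-1|\le\epsilon_0$ such that $\mathcal R_N(\{f\})\asymp(\log N)^{-4\beta/(1-\alpha)}$ as $N\to\infty$.*

## 4. Discussion

In this model the obstacle to fast estimation lies in the error law itself. Once $n$ is of order $N$, further validation does not improve any rate in Table 1.

We have not determined the exact logarithmic rate under (C4′). The bounds in Theorem 2(iii) differ by a power of $\log\log N$ when $\alpha=0$, and by a power of $\log N$ when $\alpha>0$. With independent errors, higher conditional moments of $Y$ carry information that $\widehat m$ does not use, so part of this gap may be real. Densities that vanish at the ends of their support, and multivariate covariates, are also not covered.

## Appendix: Proofs of Theorems

The constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\beta,B,L,\sigma,\lambda$. We use four classical facts about polynomials.

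(P1) There is an absolute constant $C_M$ such that $\|P'\|_1\le C_Mk^2\|P\|_1$ on $[0,1]$ for polynomials of degree at most $k$ (Hille, Szegő and Tamarkin (1937)).

(P2) A trigonometric polynomial of period one and degree at most $J$ satisfies $\|P'\|_1\le2\pi J\|P\|_1$ (DeVore and Lorentz (1993, Chap. 4)).

(P3) If $P$ has degree at most $d$ and $|P|\le1$ on $[0,1]$, then $|P|\le7^d$ on the complex unit circle. Hence each coefficient has modulus at most $7^d$. This follows from Bernstein's growth inequality (same reference).

(P4) If $\phi\in C^p[0,1]$ and $k\ge2p$, some polynomial of degree at most $k$ is uniformly within $\{\pi/(2k)\}^p\|\phi^{(p)}\|_\infty$ of $\phi$. This follows from Jackson's theorem (Cheney (1966, Chap. 4)).

The first lemma is a quantitative form of the injectivity of $T$. Let $K_l$ be the smallest constant such that $|g_l|\le K_l\|Tg\|_2$ for all complex $g\in L^2$ vanishing outside $[0,1]$. Then $K_{-l}=K_l$, and $K_0\le\sqrt2$ because $\int Tg=g_0$.

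**Lemma 1.** *Let $f\in\mathcal F_\omega$, let $q\ge1$ be an integer, and put $\kappa=\{1+q\omega(1/q)\}^{1/2}$. Then $K_l\le le^{C\kappa}$ for $1\le l\le q$, and $K_l\le Cl$ for all but at most $C\kappa^4$ of these $l$. Consequently,*

$$\sum_{|l|\le q}K_l^2\le Cq^2(q+e^{C\kappa}).$$

**Proof.** Define the entire functions

$$F(z)=\int_0^1f(x)e^{\mathrm izx}dx,\qquad G(z)=\int_0^1g(t)e^{-\mathrm izt}dt .$$

Their product is $\int Tg(u)e^{-\mathrm izu}du$, so $|F(z)G(z)|\le\sqrt2e^{|\operatorname{Im}z|}\|Tg\|_2$.

*Step 1: division.* This is a standard argument in the theory of convolution equations; cf. Ehrenpreis (1960). Suppose that $|F|\le P_1$ on the disc $|z-2\pi l|\le2d$, and that $|F(z_0)|\ge P_0>0$ at some point with $|z_0-2\pi l|\le d$.

The function $\log(P_1/|F|)$ is nonnegative and superharmonic on the disc, and the Poisson kernel at $z_0$ is at least $1/3$. Its mean over the boundary circle is therefore at most $3\log(P_1/P_0)$. Also, $\log|G(2\pi l)|$ is at most the boundary mean of $\log|FG|-\log|F|$. It follows that

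$$K_l\le\sqrt2\,e^{2d}P_1^2/P_0^3. \tag{A.1}$$

*Step 2: an upper bound for $F$.* For $1\le l\le q$, let $f_{[l]}$ be the piecewise linear interpolant of $f$ at $0,1/l,\dots,1$, and put $w_l=\omega(1/l)$. Then $|f-f_{[l]}|\le w_l$ and $|f_{[l]}'|\le lw_l\le\kappa^2$. Integration by parts gives

$$\begin{aligned}D(z)&:=\mathrm izF(z)-f(1)e^{\mathrm iz}+f(0)\\&=-\int_0^1 f_{[l]}'e^{\mathrm izx}dx+\mathrm iz\int_0^1(f-f_{[l]})e^{\mathrm izx}dx.\end{aligned} \tag{A.2}$$

If $|z-2\pi l|\le\rho$, then $2\pi l|F(z)|\le|zF(z)|+\rho e^\rho$. Hence

$$l|F(z)|\le C(\kappa^2+\rho)e^\rho\qquad(|z-2\pi l|\le\rho). \tag{A.3}$$

*Step 3: every frequency.* For an integer $k\ge1$, the expression $(\sin k\theta/\sin\theta)^2$ is a polynomial of degree $k-1$ in $x=\sin^2\theta$. It is at most $\min(k^2,1/x)$ on $[0,1]$, and at least $(2k/\pi)^2$ on $[0,k^{-2}]$. Normalize its cube to be a probability density $\phi$ on $[0,1]$. Then $\phi\le Ck^2$ and $\mu:=\int x\phi(x)dx\le C/k^2$.

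Let $v(x)=\int_x^1\phi$, so that $v(0)=1$, $v(1)=0$ and $\int v=\mu$. With $\xi=2\pi l$, put

$$P=\phi-\mathrm i\xi v,\qquad I=\int_0^1f(x)P(x)e^{\mathrm i\xi x}dx .$$

We bound $|I|$ from below in two ways. Since $Pe^{\mathrm i\xi x}=-(ve^{\mathrm i\xi x})'$, replacing $f$ by $f_{[l]}$ and integrating by parts gives

$$|I|\ge f(0)-lw_l\mu-w_l(1+\xi\mu)\ge B^{-1}-w_l-8\kappa^2\mu .$$

Also $|I-\int f\phi|\le2B\xi\mu$, so $|I|\ge B^{-1}-4\pi Bl\mu$.

Use the first bound if $w_l\le1/(2B)$. Otherwise $l\le2B\kappa^2$, and we use the second. In both cases

$$|I|\ge(2B)^{-1}-8\pi B^2\kappa^2\mu .$$

Taking $k=\lceil C\kappa\rceil$ with $C$ large makes $|I|\ge1/(4B)$.

The polynomial $P$ has degree at most $d=3k$, and $|P|\le Ck^2l$ on $[0,1]$. For $j\le d$, Cauchy's inequality gives

$$\Big|\int_0^1 f(x)x^je^{\mathrm i\xi x}dx\Big|=|F^{(j)}(\xi)|\le\max_{|z-\xi|\le d}|F(z)| .$$

Expanding $P$ in powers of $x$ and using (P3), we see that this maximum is at least $e^{-C\kappa}/l$. By (A.3), we may take $P_1=e^{C\kappa}/l$ in (A.1). Thus $K_l\le le^{C\kappa}$.

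*Step 4: most frequencies.* Use (A.2) with the interpolant $f_{[q]}$. For $|z|=4\pi$, Bessel's inequality gives

$$\sum_{l=1}^q|D(2\pi l+z)|^2\le C\big(\|f_{[q]}'\|_2^2+q^2\|f-f_{[q]}\|_2^2\big)\le C\kappa^4 .$$

Let $e_l$ be the maximum of $|D|$ on the disc of radius $2\pi$ about $2\pi l$. By subharmonicity, $e_l^2$ is at most three times the mean of $|D|^2$ on the concentric circle of radius $4\pi$. Hence $\sum_{l=1}^qe_l^2\le C\kappa^4$.

All but $C\kappa^4$ indices therefore satisfy $l\ge2$ and $e_l\le1/B$. For such an index, $|zF(z)|\le3B$ and $|z|\ge\pi l$ on the disc of radius $2\pi$. At $z_0=2\pi l+\pi$,

$$|z_0F(z_0)|\ge f(0)+f(1)-1/B\ge1/B .$$

Now (A.1) with $d=\pi$ gives $K_l\le Cl$. ∎

The next lemma constructs the unfavorable densities. For positive integers $R,J,k$, let $\mathcal P(R,J,k)$ be the space of functions $x\mapsto\Phi(Rx,x)$ on $[0,1]$, where

$$\Phi(\theta,x)=\sum_{j=1}^J\{P_j(x)\cos2\pi j\theta+Q_j(x)\sin2\pi j\theta\}, \tag{A.4}$$

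and $P_j,Q_j$ are real polynomials of degree at most $k$. For a nonzero finite-dimensional space $\mathcal W$ of real $C^1$ functions on $[0,1]$, put $b(\mathcal W)=\sup_{w\ne0}\|w'\|_1/\|w\|_1$.

The scaling $R\asymp k^2$ below is that of positive quadrature on equally spaced nodes (Wilson (1970)). Obtaining weights by duality from a sampling inequality follows Mhaskar, Narcowich and Ward (2001).

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $R\ge C_0\{k^2+b(\mathcal W)\}$ and that $f_0$ is Lipschitz on $[0,1]$. Write $\mathcal P=\mathcal P(R,J,k)$ and*

$$\delta=C_0\big(k^2\|f_0\|_\infty+\|f_0'\|_\infty\big)/R .$$

*Then $b(\mathcal W+\mathcal P)\le C_0RJ$, and there is a Lipschitz function $\zeta$ such that, with orthogonality in $L^2[0,1]$,*

$$\zeta\perp\mathcal W,\qquad f_0+\zeta\perp\mathcal P,\qquad\|\zeta\|_\infty\le\delta,\qquad\|\zeta'\|_\infty\le RJ\delta .$$

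**Proof.** Write $\|\cdot\|_*$ for the $L^1$ norm on the unit square. If $\Psi(\theta,x)$ is Lipschitz and has period one in $\theta$, then

$$\int_0^1\Psi(Rx,x)dx=\int_0^1\frac1R\sum_{j=0}^{R-1}\Psi\Big(\theta,\frac{j+\theta}R\Big)d\theta .$$

The integrand on the right is a Riemann sum, so

$$\Big|\int_0^1\Psi(Rx,x)dx-\iint\Psi\Big|\le R^{-1}\|\partial_x\Psi\|_*. \tag{A.5}$$

Take $\Psi(\theta,x)=w(x)+\Phi(\theta,x)$, with $w\in\mathcal W$ and $\Phi$ as in (A.4), and put $y(x)=\Psi(Rx,x)$. Since $\Phi$ has mean zero in $\theta$, we have $\|w\|_1\le\|\Psi\|_*$ and $\|\Phi\|_*\le2\|\Psi\|_*$. By (P1), for $C_0$ large,

$$\|\partial_x\Psi\|_*\le\{b(\mathcal W)+2C_Mk^2\}\|\Psi\|_*\le(R/2)\|\Psi\|_* .$$

Applying (A.5) to $|\Psi|$ yields

$$\tfrac12\|\Psi\|_*\le\|y\|_1\le\tfrac32\|\Psi\|_*. \tag{A.6}$$

In particular, $y$ determines $w$ and $\Phi$.

The function $R\partial_\theta\Phi+\partial_x\Phi$ again has the form (A.4). So (A.6), (P1) and (P2) give

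$$\|y'\|_1\le\tfrac R2\|w\|_1+\tfrac32\big(2\pi RJ+\tfrac R4\big)\|\Phi\|_*\le42RJ\|y\|_1 .$$

This proves the first assertion.

Let $\Lambda_0,\dots,\Lambda_S$ be the piecewise linear hat functions on the grid of mesh $1/S$, where $S=168RJ$. They sum to one. Either $y$ has constant sign on the support of $\Lambda_j$, or $|y|$ is bounded there by the integral of $|y'|$ over that support. Therefore

$$\|y\|_1\le\sum_j\Big|\int y\Lambda_j\Big|+\frac2S\|y'\|_1,\qquad\text{and so}\qquad\|y\|_1\le2\sum_j\Big|\int y\Lambda_j\Big| .$$

Define the linear functional $\ell(y)=-\int f_0(x)\Phi(Rx,x)dx$ on $\mathcal W+\mathcal P$, and put $H=\|f_0'\|_\infty+C_Mk^2\|f_0\|_\infty$. The double integral of $f_0\Phi$ vanishes, so (A.5) gives

$$|\ell(y)|\le\frac HR\|\Phi\|_*\le\frac{8H}R\sum_j\Big|\int y\Lambda_j\Big| .$$

By the Hahn–Banach theorem, $\ell(y)=\sum_jc_j\int y\Lambda_j$ for some coefficients with $|c_j|\le8H/R$. The function $\zeta=\sum_jc_j\Lambda_j$ has both orthogonality properties. It satisfies $\|\zeta\|_\infty\le8H/R$ and $\|\zeta'\|_\infty\le16SH/R$, which suffices for $C_0$ large. ∎

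The definition of a modulus implies $\omega(h_0)\min(1,h/h_0)\le\omega(h)$. The function in Lemma 2 thus satisfies

$$|\zeta(x)-\zeta(y)|\le\frac{2\delta}{\omega(1/(RJ))}\,\omega(|x-y|). \tag{A.7}$$

**Lemma 3.** *Let $p=\lceil\log N\rceil\ge\lceil\beta\rceil$, $1\le J\le p$, and $k=k(N,J):=\lceil110\,p\log(1+J)\rceil$. Suppose that $R\ge k$ and that a density $f$ on $[0,1]$ is orthogonal to $\mathcal P(R,J,k)$. Then $\mathcal R_N(\{f\})\ge cR^{-2\beta}$. If also $R^J\ge N$, then $\mathcal R_N^G(\{f\})\ge cR^{-2\beta}$.*

**Proof.** We first build a cutoff whose first $J$ powers are all close to polynomials of degree $k$. We use repeated convolution, as in Hörmander (1983, Sec. 1.3).

Let $\chi_0:\mathbb R\to[0,1]$ be continuous, supported in $[1/8,7/8]$, and equal to one on $[1/4,3/4]$. Put $\Gamma=8\log(1+J)$ and $a_\nu=1/\{\Gamma(\nu+p/J)\}$ for $1\le\nu\le p$. Then $\sum a_\nu\le1/8$. Let $\chi$ be the convolution of $\chi_0$ with the $p$ uniform densities on $[-a_\nu,a_\nu]$. It is $C^p$, is supported in $[0,1]$, and equals one on $[3/8,5/8]$.

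Write $(x)_\nu=x(x+1)\cdots(x+\nu-1)$. Differentiating the first $\nu$ uniform factors gives $\|\chi^{(\nu)}\|_\infty\le\Gamma^\nu(1+p/J)_\nu$. Leibniz's rule and the identity $(x+y)_\nu=\sum_i\binom\nu i(x)_i(y)_{\nu-i}$ then give

$$\|(\chi^j)^{(\nu)}\|_\infty\le\Gamma^\nu(j+jp/J)_\nu\le(3\Gamma p)^\nu\qquad(j\le J,\ \nu\le p). \tag{A.8}$$

By (P4), for every $u$ and $j\le J$, the function $x\mapsto\chi^j(u+x)$ is within $(12\pi/110)^p\le e^{-p}\le1/N$ of a polynomial of degree at most $k$ on $[0,1]$.

Now set

$$g(t)=c_1R^{-\beta}\chi(t)\cos(2\pi Rt).$$

Since $3\Gamma p\le R$, (A.8) gives $\|g^{(\nu)}\|_\infty\le Cc_1R^{\nu-\beta}$ for $\nu\le\lceil\beta\rceil$. For a small constant $c_1$, both $g$ and $-g$ satisfy (C1), and $|g|\le\sigma/(2R)$. Also $\|g\|_2^2\ge cR^{-2\beta}$.

For odd $j\le J$, the function $\cos^j\{2\pi R(u+x)\}$ involves only the frequencies $R,\dots,JR$ in $x$. Its product with any polynomial of degree at most $k$ is therefore orthogonal to $f$. Hence

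$$\sup_u|T(g^j)(u)|\le N^{-1}\{\sigma/(2R)\}^j\qquad(j\le J,\ j\text{ odd}). \tag{A.9}$$

Compare $m=g$ with $m=-g$ under the design (2.2). The validation sample has the same law in both cases.

For the first assertion, let $Y\in\{-\sigma,\sigma\}$ with $P(Y=\sigma|t,\tilde t)=\{1+m(t)/\sigma\}/2$. Then (C4) holds. Given $U(\tilde t)=u$, the two laws of $Y$ are at total variation distance $|Tg(u)|/\sigma\le1/(2N)$.

For the second assertion, expand the $N(0,\sigma^2)$ density in Hermite polynomials:

$$\varphi_\sigma(y-x)=\varphi_\sigma(y)\sum_{j\ge0}\frac{(x/\sigma)^j}{j!}\mathrm{He}_j(y/\sigma).$$

Here $E|\mathrm{He}_j(Z)|\le\sqrt{j!}$ for standard normal $Z$. The even terms agree under the two hypotheses. By (A.9) and $R^J\ge N$, the conditional total variation distance is at most

$$\sum_{j\text{ odd}}\frac{|T(g^j)(u)|}{\sigma^j}\le\frac1N\sum_{j\ge1}(2R)^{-j}+\sum_{j>J}(2R)^{-j}\le\frac1{2N}.$$

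In both cases the laws of the full data are within $1/2$ in total variation. Le Cam's two-point bound shows that the risk is at least $\|g\|_2^2/4$. ∎

**Lemma 4.** *There is a constant $A$ such that the following holds for large $N$. If $R,J$ are positive integers with $J\le\lceil\log N\rceil$ and*

$$R\,\omega(1/(RJ))\ge A\log^2N\,\log^2(1+J),$$

*then $\mathcal R_N(\mathcal F_\omega)\ge cR^{-2\beta}$. If also $R^J\ge N$, then $\mathcal R_N^G(\mathcal F_\omega)\ge cR^{-2\beta}$.*

**Proof.** Let $k=k(N,J)$. For $A$ large,

$$\delta:=C_0k^2/R\le\omega(1/(RJ))/(2B)\le1/2 .$$

Apply Lemma 2 with $f_0=1$ and $\mathcal W$ the constant functions. Then $f=1+\zeta$ is a density with values in $[1/2,3/2]$. It belongs to $\mathcal F_\omega$ by (A.7), and Lemma 3 applies. ∎

**Proof of Theorem 1.** *Lower bound.* Let $h_*=h_\omega(A\log^2N)$. If $h_*>0$, take $R=\lfloor1/h_*\rfloor+1\le2/h_*$. Since $1/R<h_*$, we have $R\omega(1/R)>A\log^2N$. Lemma 4 with $J=1$ gives the lower bound $ch_*^{2\beta}$.

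For the other term, take $f=1$, the design (2.2), and normal errors. Let $\phi\ne0$ be smooth and supported in $[0,1]$, with $\phi(1-x)=-\phi(x)$. With $R=\lceil N^{1/(2\beta+3)}\rceil$, put

$$m_\tau(t)=c_2R^{-\beta}\sum_{j=0}^{R-1}\tau_j\phi(Rt-j),\qquad\tau\in\{-1,1\}^R .$$

For small $c_2$, these functions satisfy (C1) and $|m_\tau|\le\sigma$. Given $U(\tilde t)=u$, the density of $Y$ is $\int_u^{u+1}\varphi_\sigma(y-m_\tau(t))dt$.

By the antisymmetry of $\phi$, changing $\tau_j$ leaves this density unchanged unless $u$ or $u+1$ lies in $[j/R,(j+1)/R]$. That event has probability $1/R$. On it, the density changes by at most

$$Cc_2R^{-\beta-1}\sup_{|x|\le\sigma}|\varphi_\sigma'(y-x)| .$$

The density is always at least $\inf_{|x|\le\sigma}\varphi_\sigma(y-x)$. The $\chi^2$ divergence for one observation is therefore at most $Cc_2^2R^{-2\beta-3}$, and the Kullback–Leibler divergence for the full data is at most $Cc_2^2$. For small $c_2$, Assouad's lemma (Tsybakov (2009, Chap. 2)) gives the lower bound $cR^{-2\beta}$.

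*Upper bound.* We first control $\widehat U$. Put $\delta_n=n^{-3/5}$. Let $\mathcal E$ be the event that each outer third of each bin contains a validation point with $\eta_j\le\delta_n$ and one with $\eta_j\ge1-\delta_n$. Then $P(\mathcal E^c)\le Cn^{1/3}\exp(-cn^{1/15})$.

On a given bin, let $U_0$ be a tangent line to $U$, so that $|U-U_0|\le e:=Bn^{-2/3}$. The minimizing property of $\widehat U$ gives

$$|\eta_j-\tfrac12+(U_0-\widehat U)(\tilde t_j)|\le\tfrac12+2e$$

at every validation point in the bin. On $\mathcal E$, each outer third thus contains a point where $U_0-\widehat U\ge-\delta_n-2e$ and one where $U_0-\widehat U\le\delta_n+2e$. By continuity it contains a point where $|U_0-\widehat U|\le\delta_n+2e$. Since this difference is affine,

$$\|\widehat U-U\|_\infty\le Cn^{-3/5}\quad\text{on }\mathcal E. \tag{A.10}$$

Let $\Delta=\sup_{g\in\mathcal G}\|(\widehat T-T)g\|_2$. Let $F_n$ and $F_\eta$ be the empirical and true distribution functions of the $\eta_j$. Integration by parts and Minkowski's inequality give

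$$\Delta\le\|\widehat U-U\|_\infty+\int_0^1|F_n-F_\eta| .$$

The fourth moment bound for a binomial proportion, with (A.10) and (C3), yields

$$E[(1+N\Delta^2)^2I_{\mathcal E}]\le C. \tag{A.11}$$

Let $h\asymp N^{-1/2}$ be the length of the cells used for $\widehat M$. On $\mathcal E$, for large $N$, (A.10) and (C2) show that each cell has conditional probability at least $h/(2B)$ given $\mathcal V$. Let $\mathcal E'\subset\mathcal E$ be the event that, in addition, every cell receives at least $Nh/(4B)$ primary points. Chernoff's inequality gives $P(\mathcal E'^c)\le C/N$.

Write $E'$ for expectation given $\mathcal V$ and the primary surrogates. Condition (C1) implies that $|m|\le L$, that $m$ and $M$ are $L$-Lipschitz, and that $m/L\in\mathcal G$. On $\mathcal E'$, the cell averages are conditionally independent, with variance at most $C/(Nh)$ and bias at most $Ch$. So for any $\psi$ that depends only on $\mathcal V$,

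$$E'\Big|\int\psi(\widehat M-M)\Big|^2\le C\|\psi\|_2^2/N. \tag{A.12}$$

By the Riesz representation theorem, there is a $\psi_l$ with $\|\psi_l\|_2\le K_l$ and $\int\psi_lTg=g_l$ for all $g\in\mathcal G$. Substituting it in (2.1) gives

$$\widehat r_l\le K_l^2(1+N\Delta^2)/N .$$

Next decompose

$$\widehat m_l-m_l=\int\widehat\psi_l(\widehat M-M)+\int\widehat\psi_l(T-\widehat T)m+\Big(\int\widehat\psi_l\widehat Tm-m_l\Big).$$

Since $\|\widehat\psi_l\|_2^2\le N\widehat r_l$, (A.12) and (2.1) give $E'|\widehat m_l-m_l|^2\le C(1+N\Delta^2)\widehat r_l$ on $\mathcal E'$.

The periodic extension of $m$ is Hölder of order $\beta$, so $\sum_{|l|>q}|m_l|^2\le Cq^{-2\beta}$. The index $\widehat q$ depends only on $\mathcal V$. By its definition, for every $1\le q\le N$ we have on $\mathcal E'$

$$E'\|\widehat m-m\|_2^2\le C(1+N\Delta^2)^2\Big(q^{-2\beta}+\frac1N\sum_{|l|\le q}K_l^2\Big).$$

Off $\mathcal E'$, the loss is at most $4L^2$. Lemma 1 and (A.11) now give, for a constant $C_1$,

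$$E\|\widehat m-m\|_2^2\le C\Big[q^{-2\beta}+\frac{q^3}N+\frac{q^2}N\exp\big\{C_1\sqrt{q\omega(1/q)}\big\}\Big].$$

Choose $a=\{C_1(2\beta+3)\}^{-2}$ and

$$q=\big\lfloor\min\{N^{1/(2\beta+3)},\,1/h_\omega(a\log^2N)\}\big\rfloor ,$$

with $1/0=\infty$. A modulus is continuous on $(0,1]$, so $q\omega(1/q)\le a\log^2N$. The exponential is therefore at most $N^{1/(2\beta+3)}$, and the upper bound follows. ∎

**Proof of Theorem 2.** (i) Suppose that $\omega(h)\le Kh\log^2(1/h)$ for small $h$. Then $h_\omega(a\log^2N)\le N^{-\sqrt{a/K}}$ for large $N$, and Theorem 1 applies.

(ii) Since $R\omega(1/R)$ is nondecreasing, the hypothesis implies that $R\omega(1/R)/\log^2R$ is unbounded along the integers. Start with $f_0=1$ and $\mathcal W_0$ the constant functions.

Suppose that $f_{i-1}$ and $\mathcal W_{i-1}$ are given. Choose an integer $R_i\ge i+2$ such that, with $N_i=R_i^i$ and $k_i=k(N_i,i)$,

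$$R_i\ge C_0\{k_i^2+b(\mathcal W_{i-1})\},\qquad \frac{C_0(2k_i^2+\|f_{i-1}'\|_\infty)}{R_i}\le\frac{\omega(1/(iR_i))}{2^{i+1}B}.$$

This is possible because, for fixed $i$, we have $k_i=O(\log R_i)$ and $\omega(1/(iR_i))\ge\omega(1/R_i)/i$. Apply Lemma 2 with $J=i$ to obtain $\zeta_i$, and set

$$f_i=f_{i-1}+\zeta_i,\qquad\mathcal W_i=\mathcal W_{i-1}+\mathcal P(R_i,i,k_i).$$

By induction, $\|\zeta_i\|_\infty\le2^{-i-1}$ and $1/2\le f_i\le3/2$. By (A.7), $\zeta_i$ has modulus at most $2^{-i}\omega$. The uniform limit $f$ of the $f_i$ is thus a density in $\mathcal F_\omega$.

Later perturbations are orthogonal to $\mathcal W_i$, so $f\perp\mathcal P(R_i,i,k_i)$ for every $i$. Lemma 3 gives $\mathcal R_{N_i}^G(\{f\})\ge cN_i^{-2\beta/i}$ for all large $i$, which proves (ii).

(iii) The upper bound follows from Theorem 1. For the lower bound, apply Lemma 4 with $J=\lceil\log N\rceil$ and

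$$R=\big\lceil\{AJ^\alpha\log^2N\,\log^2(1+J)\}^{1/(1-\alpha)}\big\rceil .$$

For large $N$ we have $R\ge3$, and hence $R^J\ge N$. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound, fix an integer $Q\ge2C_0^2$ with $Q^{1-\alpha}\ge3C_0+1$. Let $0<\epsilon\le1/(2C_0)$ be so small that

$$3C_0\epsilon/(Q^\alpha-1)\le\min(\epsilon_0,1/2).$$

For $i\ge1$, put $R_i=Q^{i_0+i}$ and $k_i=\lfloor(\epsilon R_i^{1-\alpha})^{1/2}\rfloor$, where the integer $i_0\ge0$ is large enough that $k_1\ge1$.

Construct $\zeta_i,f_i,\mathcal W_i$ as in the preceding proof, now with the spaces $\mathcal P(R_i,1,k_i)$. We claim that

$$\|\zeta_i\|_\infty\le3C_0\epsilon R_i^{-\alpha},\qquad\|\zeta_i'\|_\infty\le3C_0\epsilon R_i^{1-\alpha},\qquad b(\mathcal W_i)\le C_0R_i .$$

Suppose these bounds hold before stage $i$. Summing geometric series gives $\|f_{i-1}\|_\infty\le2$ and $\|f_{i-1}'\|_\infty\le\epsilon R_i^{1-\alpha}$. Moreover,

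$$C_0\{k_i^2+b(\mathcal W_{i-1})\}\le C_0\epsilon R_i+C_0^2R_i/Q\le R_i .$$

So Lemma 2 applies with $\delta\le3C_0\epsilon R_i^{-\alpha}$, which proves the claim.

The limit $f=1+\sum_i\zeta_i$ is a density with $|f-1|\le\min(\epsilon_0,1/2)$. Splitting the following sum where $R_i|x-y|$ crosses one gives

$$|f(x)-f(y)|\le3C_0\epsilon\sum_iR_i^{-\alpha}\min(2,R_i|x-y|)\le C(Q,\alpha)\,\epsilon\,|x-y|^\alpha .$$

The constant does not depend on $i_0$, so $f\in\mathcal F_\omega$ if $\epsilon$ was chosen small enough. As before, $f\perp\mathcal P(R_i,1,k_i)$ for every $i$.

Given a large $N$, let $i$ be the first index with $k_i\ge k(N,1)$. Then $R_i\le Q\{k(N,1)^2/\epsilon\}^{1/(1-\alpha)}$, which is $O\{(\log N)^{2/(1-\alpha)}\}$. Lemma 3 completes the proof. ∎
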